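# Trading Domains for Sparsity: Tight Domain Counts for Disentangled Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear ICA recovers $n$ latent variables from an arbitrary invertible mixture when their distributions change sufficiently across $2n+1$ domains. Li et al. (2025) proposed lowering this number by also exploiting sparsity of the mixing. We show how far it can be lowered. We assign to the mixing graph a *width* $w$, which is at most the largest number of parents of an observed variable and can be much smaller. Under a mild faithfulness condition, $\max(w,3)+1$ domains give component-wise identifiability for almost every Gaussian family of latent distributions. For almost every family in a nonparametric class, $\max(w,4)+1$ domains do. The estimator is nonparametric in both cases. When parent sets are nested or disjoint, $w$ domains do not suffice, so the Gaussian count is exact for $w\ge3$. With no sparsity at all, the count drops from $2n+1$ to $n+1$.

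## 1 Introduction

In disentangled representation learning one observes $x=g(z)$ for an unknown invertible map $g$ and wants the coordinates of $z\in\mathbb R^n$, up to order and one-dimensional reparametrization. Independence of these coordinates does not determine them (Hyvärinen & Pajunen, 1999).

Two remedies are common. The first observes several domains in which the latent distributions differ. For unrestricted mixing, the standard guarantee uses $2n+1$ domains, both in the nonparametric case and for Gaussians with changing means and variances (Hyvärinen et al., 2019; Khemakhem et al., 2020; Kong et al., 2022). The second restricts which latent variables affect which observations (Zheng et al., 2022, 2026). Appendix B discusses both lines of work.

Li et al. (2025) combine the two. Their main theorem concerns the latent variables $z_a$ that affect one group of observations $x_a$ but not another group $x_k$. It states that an estimator with the fewest edges identifies $z_a$ from $2|z_a|+1$ domains, given a rank condition for $x_k$. This keeps the factor two. Moreover, conditions on $x_a$ and $x_k$ alone turn out to be insufficient (Example 1). More recently, Montagna & Locatello (2026) obtained identifiability from three domains for triangular mixing. This leaves a question: *how many domains does a given mixing graph require?*

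Our answer is that **each observation whose mechanism is already identified can replace one domain, and each remaining latent variable costs one domain**. We first show that at most five domains determine the latent distributions and the mixing graph, for every $n$. We then identify the observations one at a time, which gives the count $w+1$. Finally, we prove a matching lower bound for all graphs with nested or disjoint parent sets.

## 2 Preliminaries

Let $n\ge2$. There are $m+1$ domains $u=0,\dots,m$, and in domain $u$
$$z\sim p_u,\qquad x=g(z).\tag{1}$$
Here $g$ is a smooth diffeomorphism from $\mathbb R^n$ onto an open set $\mathcal X\subseteq\mathbb R^n$, and smooth means $C^\infty$. We always assume:

- **A1 (Regularity).** Each density $p_u$ is smooth and positive.
- **A2 (Independence within Domains).** $p_u(z)=\prod_i p_{u,i}(z_i)$.

| Symbol | Description |
|---|---|
| $G$ | Mixing graph, with an edge $i\to k$ when $\partial_i g_k\not\equiv0$ |
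| $\mathrm{Pa}(I)$ | Latent indices with an edge to some $k\in I$ |
| $z_R,\ g_I$ | Subvectors indexed by $R$ and $I$ |
| $\phi_i(t)\in\mathbb R^m$ | Log-ratios $\big(\log p_{u,i}(t)-\log p_{0,i}(t)\big)_{u=1}^m$ |
| $\Phi_R,\ \Phi$ | $\Phi_R(z)=\sum_{i\in R}\phi_i(z_i)$ and $\Phi=\Phi_{[n]}$ |

**Definition 1 (Estimator).** An *estimator* is a model $(\hat g,\hat p)$ of the form (1), with the same $\mathcal X$, that satisfies A1 and A2 and gives the same law of $x$ in every domain. It is *minimal* if no estimator has fewer edges.

Put $h=g^{-1}\circ\hat g$, so that $z=h(\hat z)$. A change of variables gives
$$\hat p_u=(p_u\circ h)\,|\det J_h|,\qquad \hat\Phi=\Phi\circ h.\tag{2}$$

**Definition 2 (Component-wise Identification).** An estimator *identifies* $z_i$ if $h_i$ is an invertible function of a single coordinate of $\hat z$.

**Definition 3 (Width).** The *width* $w$ of $G$ is the least integer with the following property. The observations can be ordered so that each $k$ has a set $I$ of predecessors, possibly empty, with
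$$|\mathrm{Pa}(I\cup\{k\})|-|I|\le w.$$

Taking $I=\emptyset$ gives $w\le\max_k|\mathrm{Pa}(k)|$. A block triangular Jacobian with diagonal blocks of size at most $b$ has $w\le b$: let $I$ consist of the earlier blocks. This holds even when some observations depend on all $n$ latent variables.

We need two more terms. A curve in $\mathbb R^m$, $m\ge3$, is *nowhere algebraic* if no nonzero homogeneous polynomial in its first three coordinates vanishes on an interval. A point $z$ *isolates* $i$ if, for some $c\in\mathbb R^m$, it is a critical point of $c\cdot\Phi$ whose Hessian has kernel exactly $\mathbb Re_i$.

## 3 Identifiability with a Tight Trade-off between Domains and Sparsity

Theorem 1 recovers the latent distributions and the graph. Theorem 2 recovers the latent variables under explicit conditions. Theorem 3, the main result, turns those conditions into a domain count, and Theorem 4 gives the lower bound. Corollary 1 treats fully connected mixing. All proofs are in Appendix A.

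### 3.1 Identifiability of the Latent Distributions and the Graph

**Theorem 1 (Distribution and Graph Identification).** Assume:

- **A3 (Distinguishable Changes).** Either (G) or (N) holds.
  - **(G)** All $p_{u,i}$ are Gaussian, so that $\phi_i(t)=a_it^2+b_it+\text{const}$, and one of the following holds.
    - (G1) The vectors $a_i,b_i,a_l$ are linearly independent for all $l\ne i$.
    - (G2) The means do not depend on $u$, and $a_i,a_l$ are linearly independent for all $l\ne i$.
  - **(N)** All of the following hold.
    - (N1) Each pair $\phi_i'(t),\phi_i''(t)$ is linearly independent. So is each pair $\phi_i'(t),\phi_l'(s)$ with $(i,t)\ne(l,s)$.
    - (N2) Each $\phi_i'$ is nowhere algebraic.
    - (N3) There are unit vectors $a_i$, none parallel to any $\phi_l'(s)$, such that
$$\liminf_{|t|\to\infty}|\phi_i'(t)|>0,\qquad \phi_i'(t)/|\phi_i'(t)|\to\pm a_i\ \text{ as }t\to\pm\infty.\tag{3}$$

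Then every estimator can be *normalized*: after its latent coordinates are permuted and each is transformed by a diffeomorphism of $\mathbb R$, we have $\hat p_u=p_u$ for all $u$, and $h$ has a fixed point. Assume in addition:

- **A4 (Faithfulness).** For every edge $i\to k$, we have $\partial_ig_k\ne0$ at some point that isolates $i$.

Then the graph of the normalized estimator contains $G$, and equals $G$ if the estimator is minimal.

**Intuition.** As a function of $x$, the log-ratio $c\cdot\Phi$ is observable, and so are its critical points. The critical set is a Cartesian product in both the true and the estimated coordinates. Varying $c$ forces the two product structures to agree on these sets. At a point that isolates $i$, the kernel of the Hessian reveals the direction of the $i$-th column of $J_g$.

**Discussion of the Assumptions.** A3 and A4 concern only the true model. Conditions (G2), (G1) and (N) can be met with three, four and five domains respectively, for every $n$. The tail condition (3) holds for Gaussian or logistic location–scale families whose scales are not all equal. Any family satisfies it after a modification arbitrarily far out in the tails.

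### 3.2 Component-wise Identifiability

Let $k\notin I$ and $R\supseteq\mathrm{Pa}(I\cup\{k\})$. Define
$$S=(\Phi_R,g_I):\mathbb R^R\to\mathbb R^{m+|I|},\qquad \omega(z)=\frac{\prod_{i\in R}p_{0,i}(z_i)}{\sqrt{\det J_S(z)^\top J_S(z)}},$$
where $\omega$ is defined at the points at which $J_S$ has rank $|R|$. Call $(R,I,k)$ *separated* if almost every $z\in\mathbb R^R$ has both of these properties:

1. $J_S(z)$ has rank $|R|$.
2. Every other point $z'$ of rank $|R|$ with $S(z')=S(z)$ satisfies $g_k(z')\ne g_k(z)$ and $\omega(z')\ne\omega(z)$.

**Theorem 2 (Component-wise Identification).** Assume A3 and A4. Let $K$ be a set of observations with $|\mathrm{Pa}(K)|=|K|$, such as $K=[n]$, and assume:

- **A5 (First-order Sufficient Changes).** $K$ can be ordered so that each $k\in K$ has a separated triple $(R,I,k)$ in which $I$ consists of predecessors of $k$ in $K$.

Then every minimal estimator identifies $z_i$ for all $i\in\mathrm{Pa}(K)$.

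**Theorem 3 (Domain Count).** Let $G$ have width $w$. Suppose that $\partial_ig_k\ne0$ almost everywhere for each edge $i\to k$, as holds for every analytic $g$. In both cases below, A3–A5 hold with $K=[n]$, so every minimal estimator identifies all latent variables.

**(a)** The latent distributions are Gaussian, there are at least $\max(w,3)+1$ domains, and the means and variances lie outside a Lebesgue null set.

**(b)** There are at least $\max(w,4)+1$ domains, and
$$p_{u,i}(t+\nu_i)\ \propto\ q_{u,i}(t)\exp\Big(\sum_{r=1}^3\theta_{u,i,r}B_r(t)\Big).$$
Here the $q_{u,i}$ are arbitrary smooth positive densities whose log-ratios satisfy (3). The bounded functions $B_1,B_2,B_3$ are primitives of $e^{-t^2}$, $te^{-t^2}$ and $e^{t-t^2}$. The parameter $(\theta,\nu)$ lies outside a Lebesgue null set.

The null sets may depend on $g$ and $q$. Part (b) says that an arbitrarily small random perturbation of any family satisfying (3) works almost surely. This notion of "almost every" follows Hunt et al. (1992).

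**Intuition.** After Theorem 1, the true and estimated mechanisms of $x_k$ have the same parents. They also have the same conditional law given $S$. The $m$ log-ratios and the $|I|$ identified observations impose $m+|I|$ equations on $z_R$. Once $m+|I|\ge|R|$, this conditional law is discrete, and unequal masses tell its atoms apart.

**Comparison with Li et al.** Suppose that a group $x_I$ is already identified and has as many parents as members. Let $z_a$ be the new parents of the next group. Each observation in that group then has $|\mathrm{Pa}(I\cup\{k\})|-|I|\le|z_a|$. The count for this step is therefore $|z_a|+1$ in place of $2|z_a|+1$, subject to the floor of four or five domains. It does not grow with $|\mathrm{Pa}(I)|$, whereas their rank condition on the earlier group needs $|\mathrm{Pa}(I)|+1$ domains.

### 3.3 Necessity of the Domain Count

Call $G$ *laminar* if any two parent sets are nested or disjoint. Fully connected graphs are laminar. So are block diagonal and block triangular graphs with full blocks.

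**Theorem 4 (Lower Bound).** Let $g$ have a laminar graph of width $w\ge2$. In both cases below, some minimal estimator fails to identify some $z_i$.

**(a)** There are at most $w-1$ domains, with any latent distributions.

**(b)** There are $w$ domains, the latent distributions are Gaussian, and every $z_i$ has smaller variance in domain 1 than in domain 0.

Case (b) describes a nonempty open set of parameters. Hence, for laminar graphs with $w\ge3$, the count $w+1$ in Theorem 3(a) is exact. In particular, for $d\ge3$, the exact worst-case count over graphs with at most $d$ parents per observation is $d+1$.

**Example 1 (Local Counts Do Not Suffice).** Fix any $m\ge4$ and let $n=m+4$. Let $g$ be linear and invertible, with $x_1=z_1+z_2$, $x_2=z_3$, and no zero coefficient in any other row. Take generic Gaussian latent distributions. The rank conditions of Li et al. hold for $x_a=x_1$ and $x_k=x_2$, and there are at least $2|z_a|+1=5$ domains. Nevertheless, some minimal estimator does not identify $z_1$.

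Thus their Theorem 2 fails when its conditions are imposed only on the chosen pair of groups, as in the discussion that follows it. If their first rank condition is instead imposed on every group, it requires at least $n+1$ domains.

### 3.4 Special Case without Sparsity

**Corollary 1 (Unrestricted Mixing).** Let $g$ be arbitrary. In both cases below, every estimator, minimal or not, identifies all latent variables.

**(a)** The latent distributions are as in Theorem 3(a) or 3(b), with $w$ replaced by $n$.

**(b)** Each $\phi_i'$ is nowhere algebraic. For a dense set of $z$ and every $i$, the vectors $\phi_1'(z_1),\dots,\phi_n'(z_n),\phi_i''(z_i)$ are linearly independent.

Part (a) uses $n+1$ domains when $n\ge3$ in the Gaussian case and $n\ge4$ in the nonparametric case. Part (b) uses $n+2$ domains and needs no tail condition.

## 4 Conclusion

For generic changes, the number of domains needed for disentanglement is at most one more than the width of the mixing graph, above a floor of four or five. For Gaussian latent variables and laminar graphs of width at least three, this count is exact. We have not determined the exact count for each non-laminar graph, nor whether the floors can be lowered. The results concern population distributions and give no finite-sample rates.

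## Appendix A Proofs

### A.1 Two Tools

We use the **parametric Sard theorem** (Guillemin & Pollack, 1974). Let $Y$ be a manifold and let $F:Y\times\mathbb R^q\to\mathbb R^r$ be smooth, with $F(y,\cdot)$ a submersion for each $y$. Then $0$ is a regular value of $F(\cdot,\theta)$ for almost every $\theta$. If $\dim Y<r$, this means that $F(\cdot,\theta)$ has no zero.

The next lemma is a weak form of the classical converse of Abel's theorem (Griffiths, 1976; Pereira & Pirio, 2011). The moment argument is also known; see Kisunko for the smooth real setting. We prove the form we need.

**Lemma 1.** For $r=1,\dots,N$, let $t_r$ be a smooth real function near $c_0\in\mathbb R^m$. Near $t_r(c_0)$, let $v_r$ be a smooth curve in $\mathbb R^m$ and $f_r$ a smooth real function. Suppose that, near $c_0$,
$$c\cdot v_r(t_r(c))=0,\qquad c\cdot v_r'(t_r(c))\ne0,\qquad \sum_r f_r(t_r(c))=\text{const}.$$
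Suppose also that $v_1$ is nowhere algebraic, that $v_1(t_1(c_0))\ne0$, and that no other $v_r(t_r(c_0))$ is a nonzero multiple of this vector. Then $f_1'(t_1(c_0))=0$.

*Proof.* If $v_r(t_r(c_0))=0$, uniqueness in the implicit function theorem makes $t_r$ locally constant. Discard such terms. Choose $e\in\mathbb R^m$ with $e\cdot v_r(t_r(c_0))\ne0$ for all remaining $r$, and divide each $v_r$ by $e\cdot v_r$. The hypotheses are preserved.

Put $V_r=v_r\circ t_r$, so that $V_1(c_0)\ne V_r(c_0)$ for $r\ne1$. Differentiating $c\cdot V_r=0$ in a direction $\xi$ gives
$$\partial_\xi t_r=(\xi\cdot V_r)\,\partial_et_r,\qquad \partial_et_r=-1/(c\cdot v_r'(t_r))\ne0.$$
For a polynomial $Q$ on $\mathbb R^m$, set
$$A_Q=\sum_rQ(V_r)\,f_r'(t_r)\,\partial_et_r.$$
Then $A_1=0$. Every smooth $\psi$ satisfies $\partial_\xi[\psi(t_r)\partial_et_r]=\partial_e[\psi(t_r)\partial_\xi t_r]$. Viewing $\xi$ as a linear form, we obtain $\partial_\xi A_Q=\partial_eA_{\xi Q}$. Hence, for a monomial $Q=\xi_1\cdots\xi_j$,
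$$\partial_e^{\,j}A_Q=\partial_{\xi_1}\cdots\partial_{\xi_j}A_1=0.$$
So, on a short segment $c_0+ye$, the function $A_Q$ is a polynomial in $y$ of degree less than $j$ whenever $Q$ is homogeneous of degree $j$.

Choose a linear form $L$ and shorten the segment so that $L(V_1)\ne L(V_r)$ on it for all $r\ne1$. The forms $Q$ of degree $3N$ in the first three coordinates make up a space of dimension $\binom{3N+2}{2}>4N^2$. The linear map $Q\mapsto(A_{QL^j})_{j=0}^{N-1}$, restricted to the segment, takes values in a space of dimension at most $4N^2$. Let $Q\ne0$ lie in its kernel.

Fix a point of the segment and put $P(X)=\prod_{r\ne1}(X-L(V_r))$. Combining the equations $A_{QL^j}=0$ with the coefficients of $P$ gives
$$Q(V_1)\,P(L(V_1))\,f_1'(t_1)\,\partial_et_1=0.$$
If $f_1'(t_1(c_0))\ne0$, then $Q(V_1)=0$ on the segment near $c_0$. There $t_1$ sweeps out an interval, which is impossible because $v_1$ is nowhere algebraic. ∎

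### A.2 Distribution and Graph Identification (Theorem 1)

The critical set of $c\cdot\Phi$ is the product $\prod_i\{t:c\cdot\phi_i'(t)=0\}$, and the Hessian is $H=\mathrm{diag}(c\cdot\phi_i''(z_i))$. The same holds for the estimator. By (2), $h$ maps the critical set of $c\cdot\hat\Phi$ onto that of $c\cdot\Phi$. At corresponding critical points,
$$\hat H=J_h^\top HJ_h.\tag{4}$$
In both cases below we first arrange $\hat\phi_i=\phi_i+\text{const}$. We then show that $f_i=\log(\hat p_{0,i}/p_{0,i})$ is constant. Since densities integrate to one, these two facts give $\hat p_{u,i}=p_{u,i}$ for all $u$.

**Case (G).** For each $i$, choose $c\perp a_i,b_i$ with $c\cdot a_l\ne0$ for all $l\ne i$. The critical set of $c\cdot\Phi$ is a line $\ell_i$ parallel to $e_i$.

Thus $h^{-1}(\ell_i)$ is a product of closed subsets of $\mathbb R$ and is homeomorphic to $\mathbb R$. Every factor is connected, and exactly one has more than one point. That factor is closed and homeomorphic to $\mathbb R$, so it is all of $\mathbb R$. Hence $h^{-1}(\ell_i)$ is a line parallel to some $e_j$.

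Between these lines, $h$ induces a diffeomorphism $\tau_j$ of $\mathbb R$, and (2) gives $\hat\phi_j=\phi_i\circ\tau_j+\text{const}$. The direction of $\hat\phi_j$ at infinity is then that of $a_i$, so different $i$ give different $j$.

Take $\tau_j(\hat z_j)$ as the new $i$-th estimated coordinate. Now $\hat\phi_i=\phi_i+\text{const}$. Therefore $h^{-1}(\ell_i)=\ell_i$, and $h$ is the identity on $\ell_i$.

Along $\ell_i$ we have $J_he_i=e_i$ and $\hat H=H$. Delete row and column $i$ from $J_h$ and $H$ to get $J'$ and $H'$. Since $H_{ii}=0$, equation (4) gives $J'^\top H'J'=H'$, with $H'$ invertible. Hence $|\det J_h|=|\det J'|=1$. By (2), $\sum_lf_l(z_l)=0$ on $\ell_i$, so $f_i$ is constant.

**Case (N).** Call $(c,z)$ a *regular pair* if $z$ is a nondegenerate critical point of $c\cdot\Phi$. Write $\hat z=h^{-1}(z)$.

*Step 1: for each $(i,t)$ there is $c\perp\phi_i'(t)$ such that $c\cdot\Phi$ has critical points and all of them are nondegenerate.*

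By (N1) and (N3), almost every $c$ in this hyperplane satisfies $c\cdot\phi_i''(t)\ne0$ and $c\cdot a_l\ne0$ for all $l$. By (3), each $c\cdot\phi_l'$ then changes sign. For $(l,s)\ne(i,t)$, the form $c\mapsto c\cdot\phi_l'(s)$ is nonzero on the hyperplane. Parametric Sard therefore makes all the other zeros simple for almost every such $c$.

In particular, every $t$ occurs as $z_i$ in some regular pair.

*Step 2: local matching.* By (4) and the implicit function theorem, a regular pair extends to smooth families of critical points $z(c)=h(\hat z(c))$. By (2),
$$\sum_i\phi_i(z_i(c))-\sum_j\hat\phi_j(\hat z_j(c))=0.\tag{5}$$
Fix $i$, and take the inner product of (5) with a vector not orthogonal to $\phi_i'(z_i)$. Apply Lemma 1 to the $2n$ curves $\phi_l'$ and $\hat\phi_j'$, with $v_1=\phi_i'$. The conclusion of the lemma fails, so one of the other vectors is a nonzero multiple of $\phi_i'(z_i)$.

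The vectors $\phi_l'(z_l)$ are pairwise independent. So this other vector is some $\hat\phi_j'(\hat z_j)$, and $i\mapsto j$ is a bijection.

Let $O_j$ be the set of values of $\hat z_j$ over all regular pairs. For $s\in O_j$, condition (N1) gives a unique pair $(i,t)=:(\iota_j(s),\tau_j(s))$ such that $\hat\phi_j'(s)$ is parallel to $\phi_i'(t)$. Every regular pair therefore satisfies
$$z_{\iota_j(\hat z_j)}=\tau_j(\hat z_j).\tag{6}$$

The bijection is locally constant in $c$, because linear independence is an open condition. For matched $i$ and $j$, the gradients of $z_i(c)$ and $\hat z_j(c)$ are both nonzero multiples of $\phi_i'(z_i)$. Moving $c$ in that direction shows that $O_j$ is open, $\iota_j$ is locally constant, and $\tau_j$ is a local diffeomorphism.

Group the matched terms of (5) as $(\phi_i-\hat\phi_j\circ\tau_j^{-1})(z_i(c))$. Apply Lemma 1, now with $n$ terms, to each coordinate and each $i$. It shows that $\hat\phi_j-\phi_{\iota_j}\circ\tau_j$ is locally constant on $O_j$.

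*Step 3: global matching.* The set $O_j$ is nonempty by Step 1. Suppose that one of its components has a finite endpoint $s_0$. On that component $\iota_j=i$ is constant, $\tau_j$ is monotone, and $\phi_i\circ\tau_j=\hat\phi_j+\text{const}$ stays bounded near $s_0$.

By (3), $|\phi_i(t)|\to\infty$ as $|t|\to\infty$. So $\tau_j$ has a finite limit $t_0$ at $s_0$. By continuity, $\hat\phi_j'(s_0)$ is a multiple of $\phi_i'(t_0)$, possibly zero.

Take $c$ from Step 1 for $(i,t_0)$. In a critical point of $c\cdot\hat\Phi$, replace coordinate $j$ by $s_0$. The result is still a critical point, and it is nondegenerate by (4). Thus $s_0\in O_j$, a contradiction.

Hence $O_j=\mathbb R$, each $\iota_j$ is constant, and $j\mapsto\iota_j$ is a permutation. By Step 1 and (6), $\tau_j$ is onto, so it is a diffeomorphism of $\mathbb R$.

*Step 4: densities.* Take $\tau_j(\hat z_j)$ as the new coordinate with index $\iota_j$. Then $\hat\phi_i=\phi_i+\text{const}$, and by (6), $h$ fixes every nondegenerate critical point. At these points (4) gives $|\det J_h|=1$, so $\sum_if_i(z_i(c))=0$. Lemma 1 gives $f_i'(z_i)=0$ at every regular pair. By Step 1, $f_i'\equiv0$.

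**The graph.** We claim that $h$ fixes every point $z$ that isolates $i$. Under (G2), such a point lies on $\ell_i$, so the claim holds.

Under (N) or (G1), $h$ fixes every nondegenerate critical point. For (G1), this is because such a point is the only critical point of its $c\cdot\Phi$, and $\Phi\circ h=\Phi$. Let $c$ witness that $z$ isolates $i$, and choose $\xi\perp\phi_i'(z_i)$ with $\xi\cdot\phi_i''(z_i)\ne0$. For small $\varepsilon\ne0$, the function $(c+\varepsilon\xi)\cdot\Phi$ has a nondegenerate critical point whose $i$-th coordinate is $z_i$ and whose other coordinates tend to those of $z$. By continuity, $h(z)=z$.

At $z$, equation (4) reads $J_h^\top HJ_h=H$. Hence $J_he_i\in\ker H$, so $J_he_i=\kappa e_i$ with $\kappa\ne0$. It follows that $\partial_i\hat g_k(z)=\kappa\,\partial_ig_k(z)$. By A4, every edge of $G$ is an edge of the estimator. The true model is itself an estimator, so a minimal estimator has no further edges. ∎

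**Remark (Triangular Mixing).** Under (G) and A4, a triangular $g$ does not need A5. For a normalized minimal estimator, $h$ is triangular. The derivative $\partial_kh_k$ never vanishes and equals $1$ on $\ell_k$, so it is positive. If $h_l=z_l$ for all $l<k$, then $h_k(z_1,\dots,z_{k-1},\cdot)$ is increasing and preserves $p_{0,k}$, so it is the identity. With (G2), this gives the same three-domain count as Montagna & Locatello (2026).

### A.3 Component-wise Identification (Theorem 2)

**Lemma 2.** Let the estimator be normalized and let $(R,I,k)$ be separated. Suppose that $\hat g_I=g_I$ and that $\hat g_k$ depends only on $z_R$. Then $\hat g_k=g_k$.

*Proof.* All expectations are under $p_0$. Let $c$ lie in the open simplex $\{c_u>0,\ \sum_uc_u<1\}$. Hölder's inequality gives $\mathbb E\,e^{c\cdot\phi_i(z_i)}\in(0,1]$. Since $h$ preserves $p_0$ and $\Phi$, every bounded Borel $F\ge0$ satisfies
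$$\mathbb E\big[F(g_I,\hat g_k)e^{c\cdot\Phi}\big]=\mathbb E\big[F(g_I,g_k)e^{c\cdot\Phi}\big].$$
By independence, the factors with $i\notin R$ cancel, so we may replace $\Phi$ by $\Phi_R$. A finite measure is determined by its Laplace transform on an open set where that transform is finite. Hence $(S,\hat g_k)$ and $(S,g_k)$ have the same law.

Let $\mu_y$ be the conditional law of $z_R$ given $S=y$. For almost every $y$ under the law of $S$, the functions $\hat g_k$ and $g_k$ have the same law under $\mu_y$.

Let $E$ be a Borel set of full measure on which the two separation properties hold. The area formula (Evans & Gariepy, 1992) states that, for Borel $F\ge0$,
$$\int_EF(z)\prod_{i\in R}p_{0,i}(z_i)\,dz=\int\sum_{z\in E\cap S^{-1}(y)}F(z)\,\omega(z)\,d\mathcal H^{|R|}(y).$$
So, almost surely, $\mu_y$ is discrete, with atoms $E\cap S^{-1}(y)$ and masses proportional to $\omega$. These atoms have distinct masses and distinct values of $g_k$.

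For each atom $z$ there is therefore a unique atom $\sigma(z)$ with $\hat g_k(z)=g_k(\sigma(z))$, and $\sigma$ preserves $\mu_y$. List the atoms $z^1,z^2,\dots$ by decreasing mass. Suppose that $\sigma$ fixes $z^1,\dots,z^{j-1}$. Their masses are then exhausted, so $\sigma(z^j)$ is none of them. Its mass is at least that of $z^j$, so $\sigma(z^j)=z^j$.

By induction, $\sigma$ is the identity. Thus $\hat g_k=g_k$ almost everywhere, and everywhere by continuity. ∎

*Proof of Theorem 2.* Normalize a minimal estimator as in Theorem 1, so that its graph is $G$. Applying Lemma 2 in the order given by A5 yields $\hat g_K=g_K$.

Put $P=\mathrm{Pa}(K)$. Then $g_K(h_P(z))=g_K(z_P)$. The rows of $J_g$ are independent and $|P|=|K|$, so $g_K:\mathbb R^P\to\mathbb R^K$ is locally injective. Hence the closed set $\{z:h_P(z)=z_P\}$ is also open. It contains a fixed point of $h$, so it is all of $\mathbb R^n$. ∎

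### A.4 Domain Count (Theorem 3)

**A3 and isolating points in case (a).** The vectors $a_i,b_i$ are differences of natural parameters. Since $m\ge3$, condition (G1) holds outside a null set. Every point of the line $\ell_i$ from A.2 then isolates $i$.

**A3 and isolating points in case (b).** A3 and the existence of isolating points are unaffected by translation, so take $\nu=0$. Put $\eta_{i,r}=(\theta_{u,i,r}-\theta_{0,i,r})_{u=1}^m$, and let $\bar\phi_i$ be the log-ratios of $q$. Then
$$\phi_i'(t)=\bar\phi_i'(t)+e^{-t^2}\big(\eta_{i,1}+t\,\eta_{i,2}+e^t\eta_{i,3}\big).$$
The added term vanishes at infinity, so (3) holds with the same $a_i$. Consider the following $\mathbb R^m$-valued expressions:

- $\phi_i'(t)$ and $\phi_i''(t)-\lambda\phi_i'(t)$;
- $\phi_l'(s)-\lambda\phi_i'(t)$, for $(l,s)\ne(i,t)$;
- $\phi_l'(s)-\lambda a_i$;
- $\phi_l'(s)-\lambda\phi_i'(0)-\lambda'\phi_i''(0)$, for $l\ne i$;
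- $a_l-\lambda\phi_i'(0)-\lambda'\phi_i''(0)$, for $(\lambda,\lambda')\ne0$.

Each is affine in $\eta$. In each, some vector $\eta_{\cdot,1}$ or $\eta_{\cdot,2}$ has a nonzero scalar coefficient, because $e^{-t^2}$ and $te^{-t^2}$ have a nonvanishing Wronskian and an injective ratio. Each involves at most three scalar variables, while $m\ge4$. By parametric Sard, for almost every $\eta$ none of them has a zero. The first three lines then give (N1) and (N3).

Let $V=\mathrm{span}(\phi_i'(0),\phi_i''(0))$. By the last two lines, $V$ contains neither $a_l$ nor $\phi_l'(s)$ for $l\ne i$. As in Step 1 of A.2, for almost every $c\perp V$, each $c\cdot\phi_l'$ with $l\ne i$ has a simple zero $z_l$. Together with $z_i=0$, these give a point that isolates $i$.

For (N2), fix a degree $D$ and a compact interval with rational endpoints. On that interval, take the $L^2$ Gram determinant of the degree-$D$ monomials in the first three coordinates of $\phi_i'$. It is a polynomial in $\eta$. Along the ray $\eta_{i,r}=\lambda e_r$, its leading coefficient in $\lambda$ is the Gram determinant of the linearly independent functions $e^{-Dt^2}t^je^{lt}$, $j+l\le D$. So the polynomial is nonzero almost everywhere. There are countably many degrees and intervals, so (N2) holds for almost every $\eta$.

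**A4.** Translate all latent distributions by a common vector $\nu$. In case (a) this shifts the means of all domains. Isolating points are translated by $\nu$ as well. For almost every $\nu$, a chosen point that isolates $i$ therefore avoids the null sets $\{\partial_ig_k=0\}$ of all edges $i\to k$.

The parameters satisfying A4 form a Borel set, namely a finite intersection of projections of locally closed sets. Fubini's theorem gives A4 almost everywhere.

**A5.** We show that any triple $(R,I,k)$ with $|R|-|I|\le m$ is separated for almost all parameters. Since $m\ge w$, Definition 3 then gives A5.

Let $\psi_i(t)=t$ in case (a), and $\psi_i(t)=B_1(t-\nu_i)$ in case (b). In both cases $\psi_i'>0$. Freeze all parameters except the coefficient $\theta_{u,i}$ of $\psi_i$ in $\log p_{u,i}$. Put $\beta_i=\theta_{0,i}$ and $\eta_i=(\theta_{u,i}-\theta_{0,i})_{u=1}^m$.

Up to a constant, $\phi_i$ is a fixed curve plus $\eta_i\psi_i$. So $J_S$ and the fibres of $S$ do not depend on $\beta$. Fix $z\in\mathbb R^R$.

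1. The kernel of $J_{g_I}(z)$ has dimension $|R|-|I|\le m$. The matrix $J_{\Phi_R}(z)$ is an invertible affine function of $(\eta_i)_{i\in R}$. For almost every $\eta$ it is injective on that kernel, so $J_S(z)$ has rank $|R|$.

2. The map $g_{I\cup\{k\}}$ is a submersion. So $Y=\{z'\ne z:g_{I\cup\{k\}}(z')=g_{I\cup\{k\}}(z)\}$ is empty or a manifold of dimension $|R|-|I|-1<m$. For $z'\in Y$, the map $\eta\mapsto\Phi_R(z')-\Phi_R(z)$ is a submersion, since $\psi_i(z_i')\ne\psi_i(z_i)$ for some $i$. By parametric Sard, for almost every $\eta$ no other point shares both $S$ and $g_k$ with $z$.

3. Fix such an $\eta$. Points of rank $|R|$ are isolated in their fibre, so the fibre of $z$ contains at most countably many. For each such $z'\ne z$,
$$\log\frac{\omega(z')}{\omega(z)}=\text{const}+\sum_{i\in R}\beta_i\big(\psi_i(z_i')-\psi_i(z_i)\big).$$
This vanishes only on a hyperplane, and almost every $\beta$ avoids all these hyperplanes.

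The pairs (parameters, $z$) at which a separation property fails form a finite union of projections of locally closed sets, hence a Borel set. Its section at each $z$ is null. By Fubini's theorem, the triple is separated for almost all parameters. Theorem 2 completes the proof. ∎

### A.5 Lower Bound (Theorem 4 and Example 1)

*Proof of Theorem 4.* Order the observations by their number of parents, and put $I_k=\{l:\mathrm{Pa}(l)\subsetneq\mathrm{Pa}(k)\}$. By Definition 3, some $k$ satisfies $|\mathrm{Pa}(k)|-|I_k|\ge w$.

Let $T=\mathrm{Pa}(k)$, $r=|T|\ge2$ and $S=(\Phi_T,g_{I_k})$. This map on $\mathbb R^T$ has at most $r-2$ components in case (a) and at most $r-1$ in case (b).

Let $\rho=\prod_{i\in T}p_{0,i}$. Given functions $F_1,\dots,F_{r-1}$, define a vector field $X$ by
$$Xf=\rho^{-1}\det(\nabla F_1,\dots,\nabla F_{r-1},\nabla f).$$
Then $XF_j=0$ for all $j$. Also $\operatorname{div}(\rho X)=0$, because a row of cofactors of a Jacobian matrix is divergence-free. We construct a nonzero compactly supported field whose flow preserves $S$ and $\rho$.

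- Suppose that $S$ has rank at most $r-2$ everywhere. Near a point of maximal rank, the constant rank theorem gives coordinates $y$ in which $S$ depends only on $y_1,\dots,y_{r-2}$. Take $F=(y_1,\dots,y_{r-2},\chi)$, where $\chi$ is a nonzero bump function supported in the chart, and extend $X$ by zero.
- Otherwise we are in case (b), and $S$ has $r-1$ components and full rank at some point $z^*$. The first coordinate of $\Phi_T$ tends to $-\infty$ at infinity, so $S$ is proper. Take $F=S$ and use the field $\chi(S)X$, where $\chi$ is a bump function with $\chi(S(z^*))=1$.

Let $h\ne\mathrm{id}$ be the flow of this field at a small time, extended by the identity on the coordinates outside $T$. It preserves $p_0$ and $\Phi$, hence every $p_u$. So $(g\circ h,p)$ is an estimator.

If $\mathrm{Pa}(l)$ is strictly inside $T$ or disjoint from $T$, then $g_l\circ h=g_l$. If $\mathrm{Pa}(l)\supseteq T$, then $g_l\circ h$ has no new parent. By laminarity these are all the cases, so the estimator has no more edges than $g$.

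We have $h(z)=z$ whenever $z_T$ lies outside a compact set, and $|T|\ge2$. So any $h_i$ that depends on a single coordinate equals $z_i$. Since $h\ne\mathrm{id}$, this estimator fails to identify some $z_i$.

Finally, take any minimal estimator. If it fails to identify some $z_i$, we are done. Otherwise it has exactly as many edges as $g$, and then $(g\circ h,p)$ is minimal too. ∎

*Proof of Example 1.* Assumption A3 of Li et al., for $x_k=x_2$, asks that the first coordinate of $\phi_3'$ not vanish at two distinct points. This holds when the first coordinate of $a_3$ is nonzero. Their A4, for $z_a=(z_1,z_2)$, holds when the first four rows of $(a_1,b_1,a_2,b_2)$ form a nonsingular matrix. Both conditions are generic.

Let $T=[n]$ and $S=(\Phi,g_1,g_2)$, which has $n-2$ components. Generically $b_4,\dots,b_n$ span $\mathbb R^m$. Then $J_S(0)$ has full rank, and its kernel contains a vector $e_1-e_2+\sum_{l\ge4}\gamma_le_l$. So $e_1$ is not in the row space of $J_S(0)$.

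Take $F=(S,\chi)$ in the construction above. We can choose the bump function $\chi$ so that $Xz_1\ne0$ at the origin. Then $h_1\ne z_1$, so $(g\circ h,p)$ does not identify $z_1$, and it has no more edges than $g$.

Condition (G1) holds generically, and our A4 holds because $g$ is linear. By Theorem 1, no estimator has fewer edges than $g$. Hence $(g\circ h,p)$ is minimal. ∎

### A.6 Unrestricted Mixing (Corollary 1)

**(a)** The arguments for A3 and A5 in A.4 use no assumption on the edge derivatives. For almost all parameters they give A3 and show that $([n],\emptyset,k)$ is separated for each $k$. Normalize the estimator by the first part of Theorem 1. Lemma 2 then gives $\hat g_k=g_k$ for every $k$.

**(b)** Let $z$ lie in the dense set. Choose $c$ orthogonal to every $\phi_l'(z_l)$ and to no $\phi_i''(z_i)$. Then $(c,z)$ is a regular pair.

The first application of Lemma 1 in Step 2 of A.2 uses only (N2) and pairwise independence of the $\phi_l'(z_l)$. It shows that each $\hat\phi_j'(\hat z_j)$ is a multiple of one $\phi_i'(z_i)$. Differentiating (2) gives
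$$\hat\phi_j'(\hat z_j)=\sum_l\phi_l'(z_l)\,\partial_jh_l(\hat z).$$
By linear independence, each column of $J_h(\hat z)$ has at most one nonzero entry. This extends to all $\hat z$ by continuity. Since $J_h$ is invertible, its pattern is a locally constant permutation, and hence a constant one. So every $z_i$ is identified. ∎

## Appendix B Related Works

### B.1 Identifiability from Distribution Changes

Hyvärinen & Morioka (2016) use $n+1$ domains when each source has a single modulated sufficient statistic. Khemakhem et al. (2020) use $nk+1$ domains for $k$ statistics. The nonparametric proofs of Hyvärinen et al. (2019) and Kong et al. (2022) solve a linear system with $2n$ unknowns at each point, which is the origin of the count $2n+1$.

Our proofs compare the two models along families of critical points instead. The resulting count does not depend on the number of statistics. Our conditions hold generically, but they need not hold in every model that satisfies the classical rank condition.

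The idea of comparing Hessians of log-ratios at a critical point comes from Montagna (2025), who uses it to identify the Jacobian at the mean of rescaled Gaussian sources. Montagna & Locatello (2026) identify triangular mixing functions from three domains. Theorem 1 does not need a critical point shared by all domains, and Theorem 3 covers every mixing graph.

Corollary 1(b) is in essence the Lie–Wirtinger theorem on hypersurfaces of double translation (see Pereira & Pirio, 2011), applied to the image of $\Phi$.

### B.2 Identifiability from Restricted Mixing

Zheng et al. (2022, 2026) obtain identifiability from one domain. They assume a structural condition on $G$ together with a support condition that links the true and estimated Jacobians. Our estimator is constrained only by smoothness, fit and edge count, following Li et al. (2025), to whom the idea of combining sparsity with distribution changes is due.

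Other results restrict both models to a function class, such as volume-preserving maps (Yang et al., 2022), piecewise affine maps (Kivva et al., 2022), or analytic maps with non-smooth sources (Manring & Huang, 2026).

Measure-preserving maps and flows are a standard source of counterexamples (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022). Theorem 4 adapts them so that they preserve every domain and add no edge.
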